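\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{korr}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ve}{\varepsilon}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\QED}{\hfill$\Box$\medskip}
\newcommand{\proofof}[1]{\medskip\noindent\textsc{Proof of #1}\ }
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}\ }

\begin{document}

\begin{center}
{\bf\large The Exact Tail Range of Products of Weibull-Type Risks\\ under Two-Sided Dependence Bounds}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} Let $Z$ be the product of $m\ge2$ positive Weibull-type risks whose joint survival function lies between $a$ and $b$ times that of independent risks, where $0<a\le1\le b$. We find the best possible asymptotic lower and upper bounds for the tail of $Z$. For any prescribed Weibull-type marginals we construct one joint law that attains both bounds along sequences of levels. For fixed $m$, a small relative error $\ve$ in the joint survival function causes a worst-case relative error of exact order $\ve^{1/m}$ in the tail of $Z$. For fixed $a<b$, the optimal lower constant decays exponentially in $\sqrt m$. We also treat regularly varying bounds $a,b$. The results show how far the theorem of Hashorva and Weng (2014) extends when bounds on conditional tails are replaced by bounds on joint tails.

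\section{Introduction}

A loss that is exposed to several random economic factors is naturally modelled as a product $Z=X_1\cdots X_m$ of positive risks. We consider risks $X_i$ whose distribution functions $F_i$ are of Weibull type, that is,
\begin{equation}\label{Weib}
\overline F_i(x)=\pk{X_i>x}\sim g_i(x)\exp(-L_ix^{p_i}),\qquad x\to\infty,
\end{equation}
where $L_i,p_i>0$ and $g_i$ is regularly varying. Put
\[
p=\Bigl(\sum_i \frac1{p_i}\Bigr)^{-1},\quad \theta_i=\frac p{p_i},\quad B=\prod_i\Bigl(\frac{L_i}{\theta_i}\Bigr)^{\theta_i},\quad t=Bx^p,\quad z_i(x)=\Bigl(\frac{\theta_it}{L_i}\Bigr)^{1/p_i},
\]
so that $\prod_iz_i(x)=x$. Throughout, $t$ and $x$ are linked in this way, and $Z^*$ is the product of independent risks with the same marginals. It is known that
\begin{equation}\label{ind}
\pk{Z^*>x}\sim T(x):=(2\pi t)^{\frac{m-1}2}e^{-t}\prod_i\sqrt{\theta_i}\,g_i(z_i(x));
\end{equation}
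see Arendarczyk and D\c{e}bicki (2011) for powers $g_i$, Hashorva and Weng (2014) for ultimately monotone $g_i$, and D\c{e}bicki et al.\ (2013) in general.

For $m=2$, Hashorva and Weng (2014) extend \eqref{ind} to dependent risks. They assume that the ratio $c(x,y)=\pk{X_1>x/y\mid X_2=y}/\overline F_1(x/y)$ lies between two powers of $x$ and has a power asymptotic where $y$ is of order $z_2(x)$. They point out that this model is restrictive, and that the lower bound on $c$ can be exchanged for a lower bound on the joint survival function. We ask what remains of their result when all assumptions concern the joint survival function. In other words, what do bounds on
\[
r(x_1,\dots,x_m)=\frac{\pk{X_1>x_1,\dots,X_m>x_m}}{\overline F_1(x_1)\cdots\overline F_m(x_m)}
\qquad\text{imply for}\qquad R(x)=\frac{\pk{Z>x}}{\pk{Z^*>x}}\,?
\]

One-sided bounds of this kind are classical. If $r\ge a$, the improved standard bounds of Williamson and Downs (1990) and Embrechts et al.\ (2003) inscribe one orthant in $\{Z>x\}$; see also Lux and Papapantoleon (2019). This gives a lower bound for $R$ of order $x^{-p(m-1)/2}$, which tends to zero. If $r\le b$, one can compare stop-loss moments of order $m-1$ as in Boutsikas and Vaggelatou (2002), and pass from moments to tails as in Pinelis (1998). This gives $\limsup R\le C_mb$, where
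\[
C_m=(m-1)!\,\bigl(e/(m-1)\bigr)^{m-1}.
\]
Two-sided copula bounds were studied by Lux and R\"uschendorf (2019), who compute risk bounds from a relaxation of the dual problem. De Vecchi et al.\ (2026) show that, for many probability distances, arbitrarily small neighbourhoods of a reference law already contain the unrestricted worst case at suitable tail levels. This is one reason to bound relative errors, as we do.

We solve the two-sided problem asymptotically exactly, for every $m\ge2$ and all marginals satisfying \eqref{Weib}. For constants $0<a\le1\le b$ we determine the smallest interval that contains all limit points of $R$ whenever $a\le r\le b$. We are not aware of an earlier solution, even for two risks. The interval is much wider than $[a,b]$. For instance, if all joint exceedance probabilities of ten risks are within $1\%$ of their values under independence, then $R$ can oscillate between about $0.048$ and $4.62$, and asymptotically no further. Near the critical levels, the extremal laws concentrate $BZ^p$ close to an arithmetic progression.

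The proof of the bounds uses periodisation and zero counting, a method from the theory of Kolmogorov's inequality for derivatives; see Cavaretta (1974). Our Lemma \ref{L1} is an exponentially weighted analogue of the one-sided inequality of H\"ormander (1954), and its extremal functions are the exponential Euler splines of Schoenberg (1973). The two constants in that lemma also occur, under a different hypothesis, in the Tauberian theorem of Graham and Vaaler (1981). The exponent $1/m$ has a counterpart in the comparison of isotropic and box discrepancy; see Zaremba (1970).

Section 2 states the bounds and their optimality. Section 3 applies them to Value-at-Risk and to Brownian suprema. The proofs are in Section 4.

\section{Main Results}

We first define the constants. Let $\gamma_j(w)=w^{j-1}e^{-w}1_{\{w>0\}}/(j-1)!$, and for $h>0$ set
\[
Q_h(s)=h\sum_{k\in\Z}\gamma_m(kh-s),\qquad \rho(h)=\frac{\max Q_h}{\min Q_h}.
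\]
By Lemma \ref{L2} below, $\rho$ increases strictly and continuously from $1$ to $\infty$. Hence for $0<a<b$ there are unique $h,\lambda>0$ with $\lambda\min Q_h=a$ and $\lambda\max Q_h=b$. Define
\begin{equation}\label{lu}
\ell(a,b)=\frac{\lambda h}{e^h-1},\qquad u(a,b)=\frac{\lambda h}{1-e^{-h}},
\end{equation}
and $\ell(a,a)=u(a,a)=a$. The same lemma shows that, for fixed $m$ and $b/a\to\infty$,
\begin{equation}\label{wide}
\ell(a,b)\sim\frac{(m-1)!\,a}{(\log(b/a))^{m-1}},\qquad u(a,b)\sim C_mb .
\end{equation}

In order to include power bounds, let $0<a(\cdot)\le b(\cdot)$ be regularly varying functions. We assume that for some $\beta\in\R$
\begin{equation}\label{A1}
r(x_1,\dots,x_m)\le(x_1\cdots x_m)^\beta\quad\text{when $\min_i x_i$ is large},
\end{equation}
and that
\begin{equation}\label{A2}
(1+o(1))a(x)\le r(x_1,\dots,x_m)\le(1+o(1))b(x)
\end{equation}
whenever $x=x_1\cdots x_m\to\infty$ with $x_i\sim z_i(x)$ for all $i$.

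\begin{theo}\label{th1}
Let $X_1,\dots,X_m$, $m\ge2$, be positive risks satisfying \eqref{Weib}, \eqref{A1} and \eqref{A2}. Then
\begin{equation}\label{main}
\liminf_{x\to\infty}\frac{R(x)}{\ell(a(x),b(x))}\ge1,\qquad \limsup_{x\to\infty}\frac{R(x)}{u(a(x),b(x))}\le1 .
\end{equation}
\end{theo}

If the band contains $1$, neither inequality can be improved, even when the band is imposed everywhere and the marginals are prescribed exactly.

\begin{theo}\label{th2}
Let $F_1,\dots,F_m$, $m\ge2$, be distributions on $(0,\infty)$ satisfying \eqref{Weib}, and let $a,b$ be regularly varying with $0<a(x)\le1\le b(x)$ for all $x>0$. There is a random vector with marginals $F_i$ such that
\begin{equation}\label{band}
a(x_1\cdots x_m)\le r(x_1,\dots,x_m)\le b(x_1\cdots x_m)\quad\text{for all }x_1,\dots,x_m>0,
\end{equation}
and both inequalities in \eqref{main} are equalities. Any $m-1$ of its components are independent, and it has a copula with a positive $C^\infty$ density on $(0,1)^m$.
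\end{theo}

\begin{korr}\label{co}
Fix marginals as in Theorem \ref{th2} and constants $0<a\le1\le b$ with $a<b$. Among the joint laws with $a\le r\le b$, the least value of $\liminf R$ is $\ell=\ell(a,b)$ and the greatest value of $\limsup R$ is $u=u(a,b)$. For some of these laws $Z$ is not of Weibull type. Moreover:

\smallskip\noindent
i) Let $\kappa_m$ be the maximum minus the minimum of the $m$th Bernoulli polynomial on $[0,1]$. If $m$ is fixed, $a=1-\ve$ and $b=1+\ve$, then
\[
1-\ell\sim u-1\sim\frac12\Bigl(\frac{2\,m!}{\kappa_m}\,\ve\Bigr)^{1/m},\qquad\ve\downarrow0 .
\]
ii) If $a,b$ are fixed and $m\to\infty$, then $u$ is of exact order $\sqrt m$ and $\log\ell\sim-\sigma\sqrt m$, where $\sigma>0$ is the unique solution of
\begin{equation}\label{theta}
\prod_{n\ge1}\coth^2\bigl((2n-1)\pi^2/\sigma^2\bigr)=b/a .
\end{equation}
\end{korr}

The same bounds hold around other reference models, although we claim optimality only in the setting of Theorem \ref{th2}.

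\begin{prop}\label{pr}
Let $Z$ and $Z^\circ$ be the products of the components of two positive random vectors in $\R^m$, $m\ge2$. Suppose that the joint survival function of the first lies everywhere between $a$ and $b$ times that of the second, with constants $0<a\le b$. If $\log Z^\circ$ is unbounded above and in the Gumbel max-domain of attraction, then all limit points of $\pk{Z>x}/\pk{Z^\circ>x}$ lie in $[\ell(a,b),u(a,b)]$.
\end{prop}

\noindent{\bf Remarks:} a) A constant band that holds everywhere must contain $1$, since $r\to1$ as all $x_i\downarrow0$.\\
b) For $m=2$, a band $a\le c\le b$ on the conditional ratio gives $a\le R\le b$ by integration. Thus the widening from $[a,b]$ to $[\ell,u]$ is the exact cost of passing from conditional to joint tails.\\
c) If $a(\cdot)=b(\cdot)$, Theorem \ref{th1} gives $\pk{Z>x}\sim a(x)T(x)$. For $m=2$ and $a(x)=Dz_1(x)^{q_1}z_2(x)^{q_2}$ this is the formula in Theorem 2.1 of Hashorva and Weng (2014).

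\medskip
\noindent\textbf{Example 1.} Let $m=2$, $\ell_0=h/(e^h-1)$ and $u_0=\ell_0+h=e^h\ell_0$. Then $Q_h(-w)=u_0e^{-w}(w+\ell_0)$ on $[0,h]$. Its minimum is $u_0\ell_0$ and its maximum is $u_0e^{\ell_0-1}=\ell_0e^{u_0-1}$. Consequently $\ell(a,b)$ and $u(a,b)$ are the two roots $y$ of
\[
y\bigl(1+\log(b/y)\bigr)=a .
\]
Positive quadrant dependence with $1\le r\le2$ can therefore \emph{lower} the tail of the product to about $0.37$ times its value under independence.

\medskip
\noindent\textbf{Example 2.} For $a=0.99$ and $b=1.01$ the optimal constants, rounded, are as follows.
\[
\begin{array}{c|cccc}
m&2&3&5&10\\\hline
\ell&0.82&0.55&0.25&0.048\\
u&1.22&1.64&2.57&4.62
\end{array}
\]

\noindent\textbf{Example 3.} Impose on $r$ power bounds like those that Hashorva and Weng (2014) impose on $c$: take $a(x)=\min(1,K_1x^{\beta_1})$ and $b(x)=\max(1,K_2x^{\beta_2})$ in \eqref{band}, with $K_1,K_2>0$ and $\beta_1<0<\beta_2$. By \eqref{wide},
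\[
(1+o(1))\frac{(m-1)!\,K_1x^{\beta_1}}{((\beta_2-\beta_1)\log x)^{m-1}}\le R(x)\le(1+o(1))\,C_mK_2x^{\beta_2},
\]
and one law attains both sides along sequences. So a power \emph{upper} bound on $r$ reduces the loss in the \emph{lower} bound from the factor $x^{p(m-1)/2}$ of the improved standard bound to a power of $\log x$.

\section{Applications}

In this section $0<a<b$ are constants. Our first application identifies the span $h$ in \eqref{lu} as the exact asymptotic uncertainty of the Value-at-Risk of $BZ^p$. Write $\VaR_\alpha(Z)=\inf\{x:\pk{Z\le x}\ge\alpha\}$.

\begin{theo}\label{ap1}
Under the assumptions of Theorem \ref{th1} with constant $a<b$, all limit points of
\[
B\bigl(\VaR_\alpha(Z)^p-\VaR_\alpha(Z^*)^p\bigr),\qquad\alpha\uparrow1,
\]
lie in the interval $[\log\ell(a,b),\log u(a,b)]$, whose length is $h=\rho^{-1}(b/a)$. If $a\le1\le b$, both endpoints are limit points for the vector of Theorem \ref{th2}.
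\end{theo}

Arendarczyk and D\c{e}bicki (2011) and Hashorva and Weng (2014) use product asymptotics to study Brownian motion over a random horizon. Our second application shows that the widening of the band disappears in that problem.

\begin{theo}\label{ap2}
Let $W$ be a standard Brownian motion independent of $Z$ and $Z^*$. Under the assumptions of Theorem \ref{th1} with constant $a<b$, all limit points as $x\to\infty$ of
\[
\mathbb P\Bigl\{\sup_{s\le Z}W(s)>x\Bigr\}\Big/\,\mathbb P\Bigl\{\sup_{s\le Z^*}W(s)>x\Bigr\}
\]
lie in $[a,b]$.
\end{theo}

\section{Proofs}

Below $c,C$ are positive constants that may change from line to line. We use two standard facts about a regularly varying function $g$: $\log g(x)=O(\log x)$, and $g(x')\sim g(x)$ if $x'\sim x\to\infty$ (Bingham et al.\ (1987), Section 1.5). For a measure $\nu$ on $\R$ put
\[
\phi_\nu(s)=\int\frac{(v-s)_+^{m-1}}{(m-1)!}\,\nu(\mathrm dv).
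\]
The lattice measure $\nu_h=h\sum_ke^{-kh}\delta_{kh}$ satisfies
\[
\phi_{\nu_h}(s)=e^{-s}Q_h(s),\qquad\nu_h(0,\infty)=\frac h{e^h-1},\qquad\nu_h[0,\infty)=\frac h{1-e^{-h}}.
\]
The function $Q_h$ is positive, continuous and $h$-periodic, with Fourier series
\begin{equation}\label{four}
Q_h(s)=\sum_{k\in\Z}(1-2\pi \mathrm ik/h)^{-m}e^{2\pi \mathrm iks/h}.
\end{equation}
In particular $\min Q_h<1<\max Q_h$, and so $a<\lambda<b$ in \eqref{lu}.

\begin{lem}\label{L1}
If $\min Q_h\le e^s\phi_\nu(s)\le\max Q_h$ for all $s\in\R$, then
\[
\frac h{e^h-1}\le\nu(0,\infty)\le\nu[0,\infty)\le\frac h{1-e^{-h}} .
\]
\end{lem}

\proofof{Lemma \ref{L1}}
We may replace $\nu$ by $(1-\delta)\nu+\delta e^{-v}\mathrm dv$ and let $\delta\downarrow0$ at the end. So assume that $e^s\phi_\nu(s)$ stays in a compact subinterval of $(\min Q_h,\max Q_h)$. Put $\mu(\mathrm dv)=e^v\nu(\mathrm dv)$. Since $\nu[s,\infty)\le(m-1)!\,\phi_\nu(s-1)$, we have $\sup_s\mu[s,s+1]<\infty$.

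We first make $\mu$ periodic. Let $P=Nh\ge1$ with $N$ an integer, and let $\chi(v)=(1-|v|/P)_+$, so that $\sum_j\chi(v+jP)=1$. Define
\[
\tilde\mu(A)=\sum_{j\in\Z}\int_{A+jP}\chi\dd\mu,\qquad\tilde\nu(\mathrm dv)=e^{-v}\tilde\mu(\mathrm dv).
\]
If $k(w)$ is one of $\gamma_m(w)$, $e^{-w}1_{\{w>0\}}$, $e^{-w}1_{\{w\ge0\}}$, then uniformly in $s$
\begin{equation}\label{per}
\int k(v-s)\,\tilde\mu(\mathrm dv)=\sum_j\chi(s+jP)\int k(v-s-jP)\,\mu(\mathrm dv)+O(1/P).
\end{equation}
Indeed, for $v-s-jP\in[n,n+1)$ we have $|\chi(v)-\chi(s+jP)|\le(n+1)/P$. For each $n$ this difference vanishes for all but at most five $j$, and $k$ decays exponentially. By \eqref{per}, $\tilde\nu(0,\infty)\to\nu(0,\infty)$ and $\tilde\nu[0,\infty)\to\nu[0,\infty)$ as $N\to\infty$, and for large $N$
\begin{equation}\label{strict}
\min Q_h<e^s\phi_{\tilde\nu}(s)<\max Q_h,\qquad s\in\R .
\end{equation}

For $1\le j\le m$ let
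\[
\Delta_j(s)=\int_{(s,\infty)}\frac{(v-s)^{j-1}}{(j-1)!}\,(\tilde\nu-\nu_h)(\mathrm dv),
\]
and note that $\Delta_j(s+P)=e^{-P}\Delta_j(s)$. Say that $\Delta_j$ \emph{alternates} if there is an increasing sequence $(s_i)_{i\in\Z}$ outside $h\Z$ with $s_{i+2N}=s_i+P$ and $(-1)^i\Delta_j(s_i)>0$. By \eqref{strict}, the continuous function $\Delta_m$ is positive at the minima of $Q_h$ and negative at its maxima. Hence it alternates. If $\Delta_j$ alternates and $j\ge2$, then
\[
(-1)^i\int_{s_i}^{s_{i+1}}\Delta_{j-1}(s)\dd s=(-1)^i\bigl(\Delta_j(s_i)-\Delta_j(s_{i+1})\bigr)>0,
\]
so $\Delta_{j-1}$ alternates too. Thus $\Delta_1$ alternates.

Because $\tilde\nu$ is a positive measure, $\Delta_1$ is non-increasing between consecutive points of $h\Z$. Each interval $(s_{2i-1},s_{2i})$ of its alternating sequence therefore contains a point of $h\Z$. Modulo $P$ there are $N$ such disjoint intervals and $N$ lattice points. So each interval contains exactly one lattice point, and one of them contains $0$. It follows that $\Delta_1(0-)<0<\Delta_1(0+)$, that is, $\tilde\nu[0,\infty)<\nu_h[0,\infty)$ and $\tilde\nu(0,\infty)>\nu_h(0,\infty)$. Let $N\to\infty$. \QED

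\begin{lem}\label{L2}
The function $\rho$ is a continuous increasing bijection from $(0,\infty)$ onto $(1,\infty)$. We have $\rho(h)-1\sim\kappa_mh^m/m!$ as $h\downarrow0$ and $\log\rho(h)\sim h$ as $h\to\infty$. The functions $\ell,u$ are continuous and homogeneous of degree one on $\{0<a\le b\}$, and \eqref{wide} holds.
\end{lem}

\proofof{Lemma \ref{L2}}
Continuity of $\rho$ follows from \eqref{four}. If $\rho(h')\le\rho(h)$, a multiple of $\nu_{h'}$ satisfies the hypothesis of Lemma \ref{L1}. Then $e^{h'}=\nu_{h'}[0,\infty)/\nu_{h'}(0,\infty)\le e^h$. Hence $\rho$ is strictly increasing.

On $[0,1]$ the $m$th Bernoulli polynomial is $\mathsf B_m(y)=-m!\sum_{k\ne0}(2\pi \mathrm ik)^{-m}e^{2\pi \mathrm iky}$. So \eqref{four} gives $Q_h(hy)=1-(-h)^m\mathsf B_m(y)/m!+o(h^m)$ uniformly as $h\downarrow0$. This proves the asymptotic at $0$.

Now let $h\to\infty$. For $0\le w\le h$ we have $Q_h(-w)/h=\sum_{k\ge0}\gamma_m(w+kh)$. The maximum of this sum tends to $\gamma_m(m-1)=1/C_m$, and its value at $w=0$ is asymptotic to $\gamma_m(h)$. For $w\le1/h$ the sum is at least $\gamma_m(w+h)\sim\gamma_m(h)$. For $1/h\le w\le h$ it is at least $\min(\gamma_m(1/h),\gamma_m(h))=\gamma_m(h)$, by unimodality. Thus $\max Q_h\sim h/C_m$ and $\min Q_h\sim h\gamma_m(h)$. The remaining claims follow from these relations, \eqref{lu} and $a<\lambda<b$. \QED

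\begin{lem}\label{L3}
Let $0<a\le b$ be constants and let $\nu^{(n)}$ be measures such that, for every $s\in\R$, all limit points of $e^s\phi_{\nu^{(n)}}(s)$ lie in $[a,b]$. Then all limit points of $\nu^{(n)}(0,\infty)$ lie in $[\ell(a,b),u(a,b)]$.
\end{lem}

\proofof{Lemma \ref{L3}}
By continuity of $\ell,u$ we may assume $a<b$. The masses $\nu^{(n)}[s,\infty)$ are eventually bounded for each $s$. So every subsequence has a further subsequence converging vaguely to some $\nu$. If $M\ge\max(1,|s|)$ and $v\ge2M$, then $1\le v-M$ and $v-s\le3(v-M)$. Hence $[2M,\infty)$ contributes at most $C\phi_{\nu^{(n)}}(M)$ to both $\phi_{\nu^{(n)}}(s)$ and $\nu^{(n)}(0,\infty)$, and this is asymptotically $O(e^{-M})$. Along the subsequence, therefore, $\phi_{\nu^{(n)}}\to\phi_\nu$ pointwise, and the limit points of $\nu^{(n)}(0,\infty)$ lie between $\nu(0,\infty)$ and $\nu[0,\infty)$. Apply Lemma \ref{L1} to $\nu/\lambda$. \QED

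\proofof{Theorem \ref{th1}}
Let $H=\{y\in\R^m:\sum y_i=0\}$, with the measure $\mathrm dy=\mathrm dy_1\cdots\mathrm dy_{m-1}$. The simplex $\{y\in H:y_i<s_i\text{ for all }i\}$ has volume $(\sum s_i)_+^{m-1}/(m-1)!$. By Fubini's theorem,
\begin{equation}\label{id}
\Phi(x):=\frac{\E\,(p\log(Z/x))_+^{m-1}}{(m-1)!}=\int_H\pk{X_i>z_i(x)e^{y_i/p}\text{ for all }i}\dd y .
\end{equation}
For $x_i=z_i(x)e^{y_i/p}$ we have $\sum L_ix_i^{p_i}=t\Psi(y)$, where $\Psi(y)=\sum\theta_ie^{y_i/\theta_i}$. On $H$ the function $\Psi$ is strictly convex and grows exponentially. Its minimum is $\Psi(0)=1$, and its Hessian determinant there is $1/\prod\theta_i$. Laplace's method gives, uniformly in $t^{-2/5}\le\delta\le\infty$,
\begin{equation}\label{lap}
\int_{H\cap\{|y|\le\delta\}}e^{-t\Psi(y)}\dd y\sim(2\pi/t)^{\frac{m-1}2}e^{-t}\prod_i\sqrt{\theta_i}.
\end{equation}

Split the integral \eqref{id} into three parts. For large $t$ the integrand is at most $\min_i\overline F_i(x_i)\le\exp(-t\Psi(y)/(2m))$, so $\{\Psi>4m\}$ contributes $O(e^{-2t})$. On the compact set $\{\Psi\le4m\}$ the integrand is at most $t^Ce^{-t\Psi(y)}$ by \eqref{A1}. The part of this set with $|y|>t^{-1/3}$ thus contributes $O(\exp(-t-ct^{1/3}))$. For $|y|\le t^{-1/3}$ we have $x_i\sim z_i(x)$ uniformly, so \eqref{Weib}, \eqref{A2} and \eqref{lap} apply. Altogether
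\begin{equation}\label{Phi}
(1+o(1))a(x)\le t^{m-1}\Phi(x)/T(x)\le(1+o(1))b(x).
\end{equation}

Let $\nu^x$ be the law of $tp\log(Z/x)$ divided by $T(x)$, and write $\phi^x=\phi_{\nu^x}$. Then $\nu^x(0,\infty)=\pk{Z>x}/T(x)$ and $\phi^x(s)=t^{m-1}\Phi(x')/T(x)$, where $x'=xe^{s/(pt)}$. If $s=O(\log t)$, then $B(x')^p=t+s+o(1)$ and $T(x')\sim e^{-s}T(x)$. For such $s$, \eqref{Phi} yields
\begin{equation}\label{loc}
(1+o(1))a(x)\le e^s\phi^x(s)\le(1+o(1))b(x).
\end{equation}

It suffices to bound $\nu^x(0,\infty)$ along sequences on which $b(x)/a(x)$ converges in $[1,\infty]$. If the limit is finite, apply Lemma \ref{L3} to $\nu^x/a(x)$ and use Lemma \ref{L2}. The case $r\equiv1$ of this argument gives \eqref{ind}, so $R(x)\sim\nu^x(0,\infty)$.

Suppose that the limit is infinite. By Markov's inequality and \eqref{loc},
\[
\nu^x(0,\infty)\le\frac{(m-1)!}{(m-1)^{m-1}}\,\phi^x(1-m)\le(1+o(1))C_mb(x).
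\]
Fix $\delta>0$ and put $K=(1+\delta)\log(b(x)/a(x))=O(\log t)$. Since $v\le K(v-K+1)$ for $v\ge K\ge1$,
\[
(1+o(1))a(x)\le\phi^x(0)\le\frac{K^{m-1}}{(m-1)!}\,\nu^x(0,\infty)+K^{m-1}\phi^x(K-1).
\]
The last term is $o(a(x))$ by \eqref{loc}. Letting $\delta\downarrow0$ and using \eqref{wide} completes the proof. \QED

\proofof{Theorem \ref{th2}}
Condition \eqref{band} implies \eqref{A1} and \eqref{A2}. So it is enough to attain each bound along some sequence. Let $x\to\infty$ along a sequence on which $b(x)/a(x)$ converges in $[1,\infty]$. If the limit is $1$, independent risks will do. Assume that it exceeds $1$. We first perturb independence near one large level $x$, and then combine the perturbations.

Let $a_x$ be the supremum of $a$, and $b_x$ the infimum of $b$, over $\{x':|x'/x-1|\le t^{-1/4}\}$. Then $a_x\le1\le b_x$, $a_x\sim a(x)$ and $b_x\sim b(x)$. Let $h,\lambda,\ell_x,u_x$ be the quantities in \eqref{lu} for $(a_x,b_x)$. By Lemma \ref{L2}, $h_0\le h\le C\log t$ for some $h_0\in(0,1)$, and
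\[
\ell_x\sim\ell(a(x),b(x)),\qquad u_x\sim u(a(x),b(x)),\qquad\ell_x\ge t^{-C}.
\]

\step{Step 1: a smooth profile.}
Put $\eta=(\log t)^{-2}$. Let $q_0$ be the convolution of $\lambda h\sum_k\delta_{kh}$ with a $C^\infty$ probability density that is supported in $[-\eta,\eta]$ and bounded by $1/\eta$. For $1\le j\le m$ put $q_j(s)=\int\gamma_j(v-s)q_0(v)\dd v$. Writing $\partial$ for differentiation, we have
\begin{equation}\label{q}
(1-\partial)q_j=q_{j-1},\qquad a_x\le q_m\le b_x,\qquad q_j\le C(1+h)^{j-1}q_1\quad(1\le j\le m).
\end{equation}
The second relation holds because $q_m$ is an average of translates of $\lambda Q_h$. It suffices to check the third before smoothing. For $0<w\le h$ and a unit exponential variable $\mathcal E$,
\[
\frac{\sum_{n\ge0}\gamma_j(w+nh)}{\sum_{n\ge0}\gamma_1(w+nh)}=\frac{\E(w+h\lfloor\mathcal E/h\rfloor)^{j-1}}{(j-1)!}\le\E(h+\mathcal E)^{j-1},
\]
as required.

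We dilate the profile slightly, which will keep the density in Step 3 positive. Set $\psi(v)=q_m((1-\eta)v)$ and $G=(1-\partial)^m\psi$. For $0\le k\le m$,
\begin{equation}\label{bin}
(1-\partial)^k\psi(v)=\sum_{j=0}^k\binom kj\eta^j(1-\eta)^{k-j}q_{m-k+j}((1-\eta)v).
\end{equation}
All $q_j$ are non-negative and $O(b_xh/\eta)$, and $G(v)\ge\eta^m\sum_{j=0}^mq_j((1-\eta)v)$. Hence, for some constant $M\ge1$,
\begin{equation}\label{G}
t^{-M}\le G\le t^M,\qquad|\psi^{(k)}|\le C\eta^{-m}G\quad(0\le k\le m).
\end{equation}
Since $\eta(1+h)\to0$, \eqref{q} and \eqref{bin} show that for bounded $s$
\[
\int_s^\infty e^{-v}G(v)\dd v=e^{-s}(1-\partial)^{m-1}\psi(s)\sim e^{-s}q_1((1-\eta)s)\sim\int_{(1-\eta)s}^\infty e^{-v}q_0(v)\dd v .
\]
For each fixed $\delta\in(0,h_0/2)$ we conclude that
\begin{equation}\label{J}
\int_{\delta+o(1)}^\infty e^{-v}G(v)\dd v\sim\ell_x,\qquad\int_{-\delta+o(1)}^\infty e^{-v}G(v)\dd v\sim u_x .
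\end{equation}

\step{Step 2: exponential coordinates.}
Let $\Lambda_i=-\log\overline F_i$ and $\xi_i(w)=\inf\{z:\Lambda_i(z)\ge w\}$ for $w>0$. Then $\xi_i(w)>z$ if and only if $w>\Lambda_i(z)$. We shall take $X_i=\xi_i(E_i)$, where $E=(E_1,\dots,E_m)$ has unit exponential marginals, so that $X_i$ has distribution $F_i$. From \eqref{Weib} and $\Lambda_i(\xi_i(w)-)\le w\le\Lambda_i(\xi_i(w))$ we obtain
\begin{equation}\label{xi}
L_i\xi_i(w)^{p_i}=w+\log g_i(\xi_i(w))+o(1),\qquad w\to\infty .
\end{equation}
For $w\in(0,\infty)^m$ put $\tilde w_i=w_i+\log g_i(z_i(x))$. Define the cubes $\mathcal C_k=\{w:\max_i|\tilde w_i-\theta_it|\le kt^{2/3}\}$, $k=1,2$, and on $\mathcal C_2$ let $\tau(w)=\prod_i(\tilde w_i/\theta_i)^{\theta_i}$. Uniformly on $\mathcal C_2$ we have $\partial_i\tau=1+O(t^{-1/3})$, and the derivatives of $\tau$ of orders $2,\dots,m$ are $O(1/t)$. Also $\xi_i(w_i)\sim z_i(x)$, so \eqref{xi} gives $L_i\xi_i(w_i)^{p_i}=\tilde w_i+o(1)$. Therefore
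\begin{equation}\label{tau}
BZ^p=\prod_i(L_iX_i^{p_i}/\theta_i)^{\theta_i}=\tau(E)+o(1)\quad\text{uniformly on }\{E\in\mathcal C_2\}.
\end{equation}

\step{Step 3: the joint law.}
Let $\chi:\R^m\to[0,1]$ be smooth, equal to $1$ on $\mathcal C_1$ and supported in $\mathcal C_2$, with derivatives of orders $1,\dots,m$ bounded by $Ct^{-2/3}$. Fix an integer $N\ge6mM$ and put
\[
\omega=\frac{\chi^N}{\chi^N+(1-\chi)^N},\qquad\omega_*=\min(\omega,1-\omega).
\]
The derivatives of $\omega$ of orders $1,\dots,m$ are bounded by $Ct^{-2/3}\min(\chi,1-\chi)^{N-m}\le Ct^{-2/3}\omega_*^{1-m/N}$. Define
\[
r_x=1+\omega\cdot(\psi(\tau-t)-1),\qquad
f_x=(-1)^m\partial_1\cdots\partial_m\bigl(e^{-\sum w_i}r_x\bigr)=e^{-\sum w_i}\prod_i(1-\partial_i)r_x .
\]
We claim that, uniformly in $w$,
\begin{equation}\label{dens}
f_x=(1+o(1))\,e^{-\sum w_i}\,V,\qquad V:=1-\omega+\omega G(\tau-t).
\end{equation}
Expand $\prod_i(1-\partial_i)r_x$ by Leibniz' rule. By \eqref{G} and Step 2, the terms in which $\omega$ is not differentiated add up to $V+O(t^{-1/3}\eta^{-m}\omega G)$. Each other term is $O(t^{-2/3}\eta^{-m}\omega_*^{1-m/N}(1+G))$. Now $\omega_*(1+G)\le V$ and $1+G\le2t^{2M}V$, whence
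\[
\omega_*^{1-m/N}(1+G)\le(2t^{2M})^{m/N}V\le2t^{1/3}V .
\]
The total error is $O(t^{-1/3}\eta^{-m}V)=o(V)$, which proves \eqref{dens}.

Thus $f_x>0$ for large $x$. As $r_x-1$ has compact support in $(0,\infty)^m$, $f_x$ is a probability density with survival function $e^{-\sum w_i}r_x(w)$. Let $E$ have this density. Since $r_x=1$ when some $w_i=0$, any $m-1$ of the $E_i$ are independent unit exponentials. The vector $(X_i)$ has
\[
r(x_1,\dots,x_m)=r_x(\Lambda_1(x_1),\dots,\Lambda_m(x_m))\in[a_x,b_x].
\]
This ratio differs from $1$ only if $(\Lambda_i(x_i))_i\in\mathcal C_2$, and then $x_1\cdots x_m=x(1+O(t^{-1/3}))$. So \eqref{band} holds, by the choice of $a_x$ and $b_x$.

\step{Step 4: the tail of the product.}
Let $s=\pm\delta$ and $A=\{BZ^p>t+s\}$. We first show that $A\cap\{E\notin\mathcal C_1\}$ is negligible. Suppose that this event occurs and that $\sum E_i\le2t$. Put $k_i=L_iX_i^{p_i}/(\theta_it)$. By \eqref{xi}, $\theta_itk_i=E_i+O(\log t)$ for all $i$, so $|k_i-1|\ge t^{-1/3}/2$ for some $i$. Also $\sum\theta_i\log k_i\ge\log(1-1/t)$. Hence
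\[
\sum\theta_ik_i=1+\sum\theta_i(k_i-1-\log k_i)+\sum\theta_i\log k_i\ge1+ct^{-2/3}.
\]
So $\sum E_i\ge t+ct^{1/3}$ on all of $A\cap\{E\notin\mathcal C_1\}$. Since $f_x\le2t^Me^{-\sum w_i}$, the tail of the Gamma distribution shows that this event has probability $O(\exp(-t-ct^{1/3}))=o(\ell_xT(x))$.

On $\mathcal C_1$ we have $\omega=1$. Use the coordinates $\tau$ and $y\in H$ given by $\tilde w_i=\theta_i\tau e^{y_i/\theta_i}$. Uniformly on $\mathcal C_1$ we have $\tau\sim t$, $y\to0$, and
\[
\mathrm dw=\tau^{m-1}e^{\sum y_i/\theta_i}\dd\tau\dd y\sim\tau^{m-1}\dd\tau\dd y,\qquad e^{-\sum w_i}=e^{-\tau\Psi(y)}\prod_ig_i(z_i(x)).
\]
The cube $\mathcal C_1$ contains $\{|\tau-t|\le\sqrt t,\ |y|\le2t^{-2/5}\}$. Integrate over $y$ by \eqref{lap}, with $\tau$ in place of $t$, and use \eqref{tau} and \eqref{dens}. This gives
\[
(1+o(1))\int_{s+o(1)}^{\sqrt t}e^{-v}G(v)\dd v\le\frac{\mathbb P(A\cap\{E\in\mathcal C_1\})}{T(x)}\le(1+o(1))\int_{s+o(1)}^\infty e^{-v}G(v)\dd v .
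\]
The integral over $v>\sqrt t$ is at most $t^Me^{-\sqrt t}=o(\ell_x)$. By \eqref{J},
\begin{equation}\label{jump}
\pk{BZ^p>t+\delta}\sim\ell_xT(x),\qquad\pk{BZ^p>t-\delta}\sim u_xT(x).
\end{equation}

\step{Step 5: one law for infinitely many levels.}
Take $\delta_n\downarrow0$. Choose levels $x^{(n)}$, with $t_n=B(x^{(n)})^p$, so large that the following hold: Step 3 applies; $t_{n+1}\ge2t_n\geq 20$; the relative errors in \eqref{jump} for $\delta=\delta_n$ are at most $1/n$; and $|BZ^p/t_n-1|\le1/10$ on the $n$th cube $\mathcal C_2$. These cubes are disjoint and tend to infinity. Let $E$ have density $f_{x^{(n)}}$ on the $n$th cube and $e^{-\sum w_i}$ elsewhere.

Each modification preserves the mass of its cube. So this is a smooth positive probability density, with survival function $e^{-\sum w_i}(1+\sum_n(r_{x^{(n)}}-1))$. The conclusions of Step 3 remain valid. For $k\ne n$ the indicators of $\{BZ^p>t_n\pm\delta_n\}$ are constant on the $k$th cube, so the $k$th modification does not change the probabilities of these events. Define $x_n^\pm$ by $B(x_n^\pm)^p=t_n\pm\delta_n$. Then $T(x_n^\pm)\sim T(x^{(n)})$, and \eqref{jump} and Lemma \ref{L2} give
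\begin{equation}\label{att}
R(x_n^+)\sim\ell(a(x_n^+),b(x_n^+)),\qquad R(x_n^-)\sim u(a(x_n^-),b(x_n^-)),
\end{equation}
as required. \QED

\proofof{Corollary \ref{co}}
The first claim combines the two theorems. Suppose that the product constructed above were of Weibull type. As $R$ is bounded away from $0$ and $\infty$, its parameters would be $B$ and $p$, and $R$ would be regularly varying. This contradicts \eqref{att}, because $x_n^+\sim x_n^-$ and $\ell<u$.

i) By Lemma \ref{L2}, $\kappa_mh^m/m!\sim2\ve$. Since $\lambda=1+O(\ve)=1+o(h)$, \eqref{lu} gives $1-\ell\sim u-1\sim h/2$.

ii) Take $h=\sigma\sqrt m$ with any fixed $\sigma>0$. The $k$th term of \eqref{four} has modulus at most $(1+2\pi^2k^2/\sigma^2)^{-1}$. Put $\zeta=e^{-2\pi^2/\sigma^2}$. By dominated convergence and Jacobi's triple product, uniformly in $y$,
\[
Q_h(hy-m)\to\sum_k\zeta^{k^2}e^{2\pi \mathrm iky}=\prod_{n\ge1}(1-\zeta^{2n})\,\bigl|1+\zeta^{2n-1}e^{2\pi \mathrm iy}\bigr|^2 .
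\]
So $\rho(\sigma\sqrt m)$ tends to the left side of \eqref{theta}, which increases strictly and continuously from $1$ to $\infty$ with $\sigma$. Since $\rho$ is increasing for each $m$, the solution of $\rho(h)=b/a$ satisfies $h\sim\sigma\sqrt m$ with $\sigma$ as in \eqref{theta}. The claim follows from \eqref{lu} and $a<\lambda<b$. \QED

\proofof{Proposition \ref{pr}}
Put $S=\log Z$ and $S^\circ=\log Z^\circ$. The simplex identity behind \eqref{id} holds for every positive random vector. Hence $\E(S-y)_+^{m-1}$ lies between $a$ and $b$ times $\E(S^\circ-y)_+^{m-1}$ for all $y$.

By assumption, $J(y)=\pk{S^\circ>y}$ satisfies $J(y+sd(y))\sim e^{-s}J(y)$ for all $s$, with some positive function $d$. For any such tail, $d(y+sd(y))\sim d(y)$ and $\int_y^\infty J\sim d(y)J(y)$; see Resnick (1987), Section 1.1. So the integrated tail has the same property with the same $d$. Iterating, we get
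\[
\E(S^\circ-y-sd(y))_+^{m-1}\sim(m-1)!\,d(y)^{m-1}e^{-s}J(y).
\]
Apply Lemma \ref{L3} to the law of $(S-y)/d(y)$ divided by $J(y)$. \QED

\proofof{Theorem \ref{ap1}}
Let $J$ and $J^*$ be the survival functions of $BZ^p$ and $B(Z^*)^p$, and put $t_\alpha=B\,\VaR_\alpha(Z^*)^p$. By \eqref{ind}, $J^*(t+s)\sim e^{-s}J^*(t)$ locally uniformly in $s$, so $J^*(t_\alpha+s)\sim e^{-s}(1-\alpha)$. By Theorem \ref{th1}, $J(t_\alpha+s)$ is eventually below $1-\alpha$ if $s>\log u$, and above $1-\alpha$ if $s<\log\ell$. Together with $u/\ell=e^h$ this proves the first claim.

For the vector of Theorem \ref{th2} there are $s_n\to\infty$ with $J(s_n)\sim uJ^*(s_n)$. Put $1-\alpha_n=(1-1/n)J(s_n)$. Then $B\,\VaR_{\alpha_n}(Z)^p\ge s_n$ and $t_{\alpha_n}=s_n-\log u+o(1)$, so $\log u$ is a limit point. For $\log\ell$, take $J(s_n)\sim\ell J^*(s_n)$ and $1-\alpha_n=(1+1/n)J(s_n)$, for which $B\,\VaR_{\alpha_n}(Z)^p\le s_n$. \QED

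\proofof{Theorem \ref{ap2}}
Let $k(s)=\pk{|W(1)|>e^{-s/2}}$. By induction, for $j\ge1$ the derivative $k^{(j)}(s)$ equals $e^{-y^2/2}$ times a polynomial in $y=e^{-s/2}$ with positive leading coefficient. Thus $k^{(m)}$ is bounded, and it is positive on some half-line $(-\infty,s_0]$. The reflection principle and Taylor's formula at $-\infty$ give
\[
\mathbb P\Bigl\{\sup_{s\le Z}W(s)>x\Bigr\}=\E\,k(\log(Z/x^2))=p^{1-m}\int_0^\infty k^{(m)}(\log(z/x^2))\,\Phi(z)\,\frac{\mathrm dz}z .
\]
The same formula holds for $Z^*$, with the corresponding function $\Phi^*$. Given $\delta>0$, by \eqref{Phi} there is $z_0$ such that $(a-\delta)\Phi^*\le\Phi\le(b+\delta)\Phi^*$ on $[z_0,\infty)$. The kernel is positive on $[z_0,e^{s_0}x^2]$, so the integrals over this range satisfy the same inequalities.

In both integrals, the range $z>e^{s_0}x^2$ contributes $O(\exp(-cx^{2p}))$ by \eqref{Phi}. The range $z<z_0$ contributes $O(\exp(-cx^2))$, since $\Phi$ and $\Phi^*$ are $O(1+|\log z|^{m-1})$ there. Both errors are negligible, because with $z=x^{2/(1+p)}$
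\[
\mathbb P\Bigl\{\sup_{s\le Z^*}W(s)>x\Bigr\}\ge\pk{Z^*>z}\pk{|W(1)|>x/\sqrt z}\ge\exp\bigl(-Cx^{2p/(1+p)}\bigr).
\]
Let $\delta\downarrow0$. \QED

\begin{thebibliography}{99}\small
\bibitem{AD} Arendarczyk, M., D\c{e}bicki, K. (2011) Asymptotics of supremum distribution of a Gaussian process over a Weibullian time. \emph{Bernoulli} 17, 194--210.
\bibitem{BGT} Bingham, N.H., Goldie, C.M., Teugels, J.L. (1987) \emph{Regular Variation}. Cambridge University Press.
\bibitem{BV} Boutsikas, M.V., Vaggelatou, E. (2002) On the distance between convex-ordered random variables, with applications. \emph{Adv. Appl. Probab.} 34, 349--374.
\bibitem{Ca} Cavaretta, A.S. (1974) An elementary proof of Kolmogorov's theorem. \emph{Amer. Math. Monthly} 81, 480--486.
\bibitem{DFH} D\c{e}bicki, K., Farkas, J., Hashorva, E. (2013) Random scaling of Gumbel risks. arXiv:1312.7132.
\bibitem{DNV} De Vecchi, C., Nendel, M., Vanduffel, S. (2026) Hidden dependence and aggregate tail risk. arXiv:2606.30193.
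\bibitem{EHJ} Embrechts, P., H\"oing, A., Juri, A. (2003) Using copulae to bound the Value-at-Risk for functions of dependent risks. \emph{Finance Stoch.} 7, 145--167.
\bibitem{GV} Graham, S.W., Vaaler, J.D. (1981) A class of extremal functions for the Fourier transform. \emph{Trans. Amer. Math. Soc.} 265, 283--302.
\bibitem{HW} Hashorva, E., Weng, Z. (2014) Tail asymptotic of Weibull-type risks. \emph{Statistics} 48; arXiv:1405.2455.
\bibitem{Ho} H\"ormander, L. (1954) A new proof and a generalization of an inequality of Bohr. \emph{Math. Scand.} 2, 33--45.
\bibitem{LP} Lux, T., Papapantoleon, A. (2019) Model-free bounds on Value-at-Risk using extreme value information and statistical distances. \emph{Insurance Math. Econom.} 86; arXiv:1610.09734.
\bibitem{LR} Lux, T., R\"uschendorf, L. (2019) Value-at-Risk bounds with two-sided dependence information. \emph{Math. Finance} 29, 967--1000.
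\bibitem{Pi} Pinelis, I. (1998) Optimal tail comparison based on comparison of moments. In \emph{High Dimensional Probability}, Progr. Probab. 43, Birkh\"auser, 297--314.
\bibitem{Re} Resnick, S.I. (1987) \emph{Extreme Values, Regular Variation, and Point Processes}. Springer.
\bibitem{Sc} Schoenberg, I.J. (1973) \emph{Cardinal Spline Interpolation}. SIAM.
\bibitem{WD} Williamson, R.C., Downs, T. (1990) Probabilistic arithmetic I: numerical methods for calculating convolutions and dependency bounds. \emph{Internat. J. Approx. Reason.} 4, 89--158.
\bibitem{Za} Zaremba, S.K. (1970) La discr\'epance isotrope et l'int\'egration num\'erique. \emph{Ann. Mat. Pura Appl.} 87.
\end{thebibliography}

\end{document}
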